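\documentclass[a4paper,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand\code{{\cal C}}
\newcommand\Ec{{\cal E}}
\newcommand\Fc{{\cal F}}
\newcommand\Zc{{\cal Z}}
\newcommand\E{\mathbb{E}}
\newcommand\one{\mathbf{1}}
\newcommand\Rcr{R_{\rm c}}
\newcommand\Ecr{E_{\rm c}}
\newcommand\RM{R_{\rm M}}
\newcommand\RS{R_{\rm S}}

\begin{document}

\title{\LARGE Exact Asymptotics of the Minimum Error Probability of the Binary Symmetric Channel, With and Without Decoder Ties, on an Interval Below the Critical Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Decoder ties are known to change only the subexponential part of the error probability of a code on the binary symmetric channel (BSC). This part is determined here for optimal codes on an interval of rates. For every crossover probability $0<p<1/2$, we give an explicit non-empty open interval, ending at the critical rate, on which the least error probability of any code equals the average union bound of a random code up to a relative error that is exponentially small in the blocklength. On the same interval, the least value of the generalized Poor-Verd\'u bound, which does not count ties as errors, is found to the same precision. The ratio of the two minima tends to $(1+\sqrt{(1-p)/p})^2/4$.
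\end{abstract}

\begin{IEEEkeywords}
Binary symmetric channel, optimal block codes, exact asymptotics, decoder ties, union bound, linear programming bounds, channel reliability function.
\end{IEEEkeywords}

\section{Introduction}

A maximum-likelihood (ML) decoder can fail because a wrong codeword is strictly more likely than the transmitted one, or because it loses a tie. The Poor-Verd\'u bound \cite{pv}, in the limit \cite{conf} of its tilted version \cite{gpv}, counts the failures of the first kind. Write $b_n$ for this bound and $a_n$ for the ML error probability of a code of blocklength $n$. For the memoryless binary symmetric channel (BSC) with crossover probability $0<p<1/2$ and $q\triangleq1-p$, Chang, Chen, Alajaji and Han \cite[Thm.~1]{ties} proved that every code with distinct, equiprobable codewords satisfies
\begin{equation}\label{eq:ccah}
b_n\le a_n\le\Big(1+\frac qp\,n\Big)b_n .
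\end{equation}
Ties therefore influence only the subexponential factor of $a_n$. This leaves open what that factor is for the best codes, and how much of it is due to ties.

We answer both questions for rates in an explicit interval $(R_1,\Rcr)$, where $\Rcr$ is the critical rate and $R_1<\Rcr$ for every $p$. Let $a_n^*(M)$ and $b_n^*(M)$ be the minima of $a_n$ and $b_n$ over all codes of size $M$, and let $z\triangleq2\sqrt{pq}$. When the rate stays in a compact subset of $(R_1,\Rcr)$, we show that
\begin{equation}\label{eq:key}
a_n^*(M)\sim\frac{\sqrt q+\sqrt p}{\sqrt q-\sqrt p}\,\sqrt{\frac{1+z}{8\pi zn}}\;M\Big(\frac{1+z}2\Big)^n
\qquad\text{and}\qquad
\frac{a_n^*(M)}{b_n^*(M)}\to\bigg(\frac{1+\sqrt{q/p}}2\bigg)^2 .
\end{equation}
In fact, both minima are given by explicit sums up to a factor $1-O(e^{-cn})$ with $c>0$. At these rates, no code improves on the average random code by more than an exponentially small fraction.

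To our knowledge, an asymptotic equivalent of $a_n^*(M)$ was not known for the BSC at any rate strictly between zero and capacity. Above the critical rate, $a_n^*(M)$ has been known within a constant factor since the work of Elias \cite{elias} and Dobrushin \cite{dobrushin}. A constant gap likewise separates the bounds of Moulin \cite{moulin} on the logarithm of the optimal code size at fixed error probability. Below the critical rate, Barg and McGregor \cite{barg}, building on Litsyn \cite{litsyn}, showed for a range of $p$ that the random coding exponent remains exact on an interval, and Burnashev \cite{burnashev} enlarged this region. Those results determine $a_n^*(M)$ within a factor $e^{o(n)}$. Precise asymptotics are available for the \emph{average} code \cite{gallager73,honda}, and the effect of ties on random coding bounds was examined in \cite{haim}. Our contribution is the matching converse.

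Section~\ref{sec:main} states the results and outlines the argument. Section~\ref{sec:proof} contains the proofs, with two calculations deferred to the appendices. Section~\ref{sec:conclusion} describes what remains open.

Logarithms are natural, and rates are in nats unless stated otherwise. We write $h(\cdot)$ for the binary entropy function and $D(s\|t)$ for the divergence between Bernoulli laws with parameters $s$ and $t$. The Hamming distance is $d(\cdot,\cdot)$, and $d_S(\cdot,\cdot)$ is its restriction to an index set $S$.

\section{The Minima of $a_n$ and $b_n$ Below the Critical Rate}\label{sec:main}

A code is a set $\code\subseteq\{0,1\}^n$ of $M\ge2$ distinct words, used with equal probabilities. The channel law is $W(y|x)=w_{d(x,y)}$, where $w_r\triangleq p^rq^{n-r}$. Thus
\begin{align}
a_n(\code)&=\frac1M\sum_y\Big(\sum_{x\in\code}W(y|x)-\max_{x\in\code}W(y|x)\Big),\label{eq:a}\\
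b_n(\code)&=\frac1M\sum_y\sum_{x\in\code}W(y|x)\,\one\Big\{d(x,y)>\min_{x'\in\code}d(x',y)\Big\}.\label{eq:b}
\end{align}
For two codewords at distance $d$, these quantities equal
\[
\alpha_d\triangleq\Pr[K>d/2]+\tfrac12\Pr[K=d/2]\qquad\text{and}\qquad\beta_d\triangleq\Pr[K>d/2],
\]
where $K$ is binomial with parameters $(d,p)$. With $\gamma_d\triangleq z^d/\big((q-p)\sqrt{2\pi d}\big)$, Stirling's formula gives, as $d\to\infty$,
\begin{equation}\label{eq:pair}
\alpha_d\sim\gamma_d,\quad\beta_d\sim2p\,\gamma_d\quad(d\text{ even});\qquad\quad\alpha_d=\beta_d\sim z\,\gamma_d\quad(d\text{ odd}).
\end{equation}
The two sums that appear in the main theorem are
\begin{equation}\label{eq:bars}
\bar a_n(M)\triangleq\frac M{2^n}\sum_{d=0}^n\binom nd\alpha_d,\qquad
\bar b_n(M)\triangleq\frac M{2^{n-1}}\sum_{d\text{ even}}\binom nd\beta_d .
\end{equation}

We next specify the interval of rates. Let
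\[
\rho\triangleq\frac{\sqrt p}{\sqrt p+\sqrt q},\qquad\omega\triangleq\frac z{1+z}=2\rho(1-\rho),\qquad\Rcr\triangleq\ln2-h(\rho),\qquad\Ecr\triangleq D(\rho\|p).
\]
The critical rate $\Rcr$ and the critical exponent $\Ecr$ add up to the cutoff rate $R_0\triangleq\ln\frac2{1+z}$. For $p<s<1/2$, put
\[
z_s\triangleq2\sqrt{s(1-s)},\qquad r_s\triangleq\frac\omega2+s(1-\omega),\qquad\kappa_s\triangleq2r_s(1-r_s).
\]
Since $\rho=\omega/2+p(1-\omega)$, we have $\rho<r_s<1/2$ and $\kappa_s>\omega$. Define
\begin{align}
\RM&\triangleq h\Big(\frac12-\sqrt{\omega(1-\omega)}\Big),\label{eq:RM}\\
\RS(s)&\triangleq R_0-D(r_s\|s)-\Big[\omega-(\kappa_s-\omega)\ln\frac{\kappa_s}{\kappa_s-\omega}\Big]\ln\frac{z_s}z,\label{eq:RS}\\
R_1&\triangleq\min\Big\{\RM,\ \inf_{p<s<1/2}\RS(s)\Big\}.\label{eq:R1}
\end{align}
Here $\RM$ is the first bound of McEliece, Rodemich, Rumsey and Welch \cite{mrrw} at relative distance $\omega$. The second term in \eqref{eq:R1} keeps the interval non-empty when $p$ is very small.

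\begin{theorem}\label{theorem}
For every $0<p<1/2$, we have $R_1<\Rcr$. Moreover, if $R_1<R'\le R''<\Rcr$, there exist $c>0$ and $n_0$ such that, for all $n\ge n_0$ and all integers $M$ with $e^{nR'}\le M\le e^{nR''}$,
\begin{align}
(1-e^{-cn})\,\bar a_n(M)&\le a_n^*(M)\le\bar a_n(M),\label{eq:main-a}\\
(1-e^{-cn})\,\bar b_n(M)&\le b_n^*(M)\le\bar b_n(M).\label{eq:main-b}
\end{align}
When $M$ is a power of two, each of the two upper bounds is met by some linear code.
\end{theorem}

\begin{corollary}\label{corollary}
Let $n\to\infty$ with $M=M_n$ in the range of Theorem~\ref{theorem}. Then \eqref{eq:key} holds. Furthermore, every sequence of codes $\code_n$ of size $M_n$ with $a_n(\code_n)\sim a_n^*(M_n)$ satisfies
\begin{equation}\label{eq:ratio}
\frac{a_n(\code_n)}{b_n(\code_n)}\to\frac{1+\sqrt{q/p}}2 .
\end{equation}
\end{corollary}

The limit in \eqref{eq:key} differs from the one in \eqref{eq:ratio} because the two minima require different codes. By \eqref{eq:pair}, even distances are favorable when ties are not counted and unfavorable when they are.

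\begin{example}
Let $p=0.1$. Then $z=0.6$, $\rho=1/4$ and $\omega=3/8$, and the interval $(\RM,\Rcr)$ contains all rates between $0.118$ and $0.188$ bits per channel use. At these rates,
\[
a_n^*(M)\sim\frac{2M(0.8)^n}{\sqrt{3\pi n}}\qquad\text{and}\qquad b_n^*(M)\sim\frac{M(0.8)^n}{2\sqrt{3\pi n}} .
\]
By \eqref{eq:ratio}, lost ties account for asymptotically one half of the errors of an optimal code.\hfill$\Box$
\end{example}

\medskip\noindent
\textit{Overview of the Proof of Theorem~\ref{theorem}}: The upper bounds come from random coding. For the converse, consider the union sums
\[
U_a(\code)\triangleq\sum_{x\ne x'}\alpha_{d(x,x')}\ \ge\ Ma_n(\code),\qquad U_b(\code)\triangleq\sum_{x\ne x'}\beta_{d(x,x')}\ \ge\ Mb_n(\code),
\]
taken over ordered pairs of codewords. Two facts are needed.

First, these inequalities are equalities up to an exponentially small fraction whenever every codeword has an error exponent above $\Ecr$. The union sums overcount only at outputs where three or more codewords compete. We show that a non-negligible amount of three-way competition produces competition among arbitrarily many codewords, and that the latter forces the exponent of some codeword down to $\Ecr$.

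Second, at rates above $R_1$, the union sums of an arbitrary code are essentially at least those of a random code (of even-weight words, in the case of $U_b$). This is a linear programming bound in the sense of Delsarte \cite{delsarte}, with auxiliary functions that lose only an exponentially small fraction.

Inequality \eqref{eq:ccah} joins the two facts. It shows that a code with small $b_n$ meets the hypothesis of the first one after very few codewords are removed.

\section{The Proof of Theorem~\ref{theorem}}\label{sec:proof}

Sections~\ref{sec:many} and \ref{sec:three} establish the first fact, and Section~\ref{sec:lp} establishes the second. They are combined in Section~\ref{sec:finish}, and Corollary~\ref{corollary} is derived in Section~\ref{sec:cor}. The inequality $R_1<\Rcr$ is verified in Appendix~\ref{app:R1}. The letter $c$ stands for a positive constant, independent of $n$ and of the code, whose value may change between occurrences. Table~\ref{tab:1} lists the recurring symbols.

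\begin{table}[t]
\centering
\caption{Symbols used in the proof.}\label{tab:1}
\begin{tabular}{|c|l|c|}
\hline
{\bf Symbol}&{\bf Meaning}&{\bf Definition}\\\hline\hline
$\Ec_x$&Outputs at which $x$ is not the unique nearest codeword&Definition~\ref{def:rel}\\\hline
$N_r(y)$&Number of codewords within distance $r$ of $y$&\eqref{eq:NZ}\\\hline
$\Zc$&Sum of $z^{d(x,x')}$ over ordered pairs of distinct codewords&\eqref{eq:NZ}\\\hline
$V$&Normalized geometric mean of two output laws&\eqref{eq:V}\\\hline
$\Delta$, $\Phi$&Divergence from $V$, and entropy plus mean log-likelihood&\eqref{eq:Delta}, \eqref{eq:Phi}\\\hline
$\Gamma$&Bound on the overcount of the union sums&\eqref{eq:Gamma}\\\hline
$F$, $\bar F$, $F_0$&An admissible kernel, its mean and its diagonal value&Definition~\ref{def:adm}\\\hline
\end{tabular}
\end{table}

\subsection{Outputs at Which Many Codewords Compete}\label{sec:many}

\begin{definition}\label{def:rel}
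For $x\in\code$, let $\Ec_x$ be the set of outputs $y$ such that $d(x',y)\le d(x,y)$ for some codeword $x'\ne x$. Given $\epsilon>0$, we call $\code$ \emph{$\epsilon$-reliable} if $W(\Ec_x|x)\le e^{-n(\Ecr+\epsilon)}$ for every $x\in\code$.
\end{definition}

Since $W(\Ec_x|x)\ge p^{d(x,x')}$ for every $x'\neq x$, an $\epsilon$-reliable code has minimum distance
\begin{equation}\label{eq:dmin}
d_{\min}\ge n\Ecr/\ln(1/p).
\end{equation}
For a given code, set
\begin{equation}\label{eq:NZ}
N_r(y)\triangleq|\{x\in\code:d(x,y)\le r\}|,\qquad\Zc\triangleq\sum_{x\ne x'}z^{d(x,x')}.
\end{equation}
We also use the channel
\begin{equation}\label{eq:V}
V(y|x,x')\triangleq z^{-d(x,x')}\sqrt{W(y|x)W(y|x')}.
\end{equation}
It is memoryless. Where $x$ and $x'$ agree, it flips their common bit with probability $p$, and where they differ, it outputs a fair bit. For random codewords $X,X'$ and a random word $Y$ with any joint law, define
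\begin{align}
\Delta(X,X',Y)&\triangleq D(P_{Y|XX'}\|V\,|\,P_{XX'}),\label{eq:Delta}\\
\Phi(X,X',Y)&\triangleq H(X,X',Y)+\tfrac12\E\ln W(Y|X)+\tfrac12\E\ln W(Y|X').\label{eq:Phi}
\end{align}
The first proposition says that when $\Phi$ is close to $\ln\Zc$, the mean distance between the two codewords is determined by their mean distances to $Y$.

\begin{proposition}\label{prop:gibbs}
Every such triple satisfies
\begin{gather}
\Delta\le\ln\Zc-\Phi+\ln2+n\Pr[X=X']\ln(2/z),\label{eq:gibbs}\\
\big|\E d(X,Y)+\E d(X',Y)-2pn-(q-p)\E d(X,X')\big|\le\sqrt{2n\Delta}.\label{eq:dist}
\end{gather}
\end{proposition}
\begin{IEEEproof}
By \eqref{eq:V}, $\Delta+\Phi=H(X,X')+\E\ln z^{d(X,X')}$. Conditionally on $X\ne X'$, the right side is at most $\ln\Zc$ by Gibbs' inequality. Conditionally on $X=X'$, it is at most $n\ln2\le\ln\Zc+n\ln(2/z)$, because $\Zc\ge z^n$. Revealing which case occurs lowers the entropy by at most $\ln2$. This proves \eqref{eq:gibbs}.

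Let $J$ be the number of indices $i$ with $X_i=X_i'\ne Y_i$, so that $d(X,Y)+d(X',Y)=d(X,X')+2J$. As $V$ is memoryless, $\Delta$ is at least the sum of the $n$ single-coordinate conditional divergences. The Pinsker and Cauchy-Schwarz inequalities then give $|\E J-p(n-\E d(X,X'))|\le\sqrt{n\Delta/2}$, which is \eqref{eq:dist}.
\end{IEEEproof}

We need one inequality for a single coordinate. For a law $\nu$ of a pair of bits $(C,B)$, define
\[
f_1(\nu)\triangleq D\big(\nu(B=1)\,\|\,p\big),\qquad
f_2(\nu)\triangleq\nu(C=1)-2\sum_{b\in\{0,1\}}\frac{\nu(0,b)\,\nu(1,b)}{\nu(0,b)+\nu(1,b)},
\]
with $0/0=0$. Both functions are continuous. The term subtracted in $f_2$ is the probability that two copies of $C$, drawn independently given $B$, are different. Let $\nu_\theta$ be the law under which $C=1$ with probability $\theta$, and $B=1$ with probability $p$ given $C=0$ and with probability $1/2$ given $C=1$. Appendix~\ref{app:single} shows that there is a constant $\mu=\mu(p)>0$ with
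\begin{equation}\label{eq:single}
f_1(\nu_\theta)\le\Ecr+\mu f_2(\nu_\theta)\qquad\text{for all }0\le\theta\le1 .
\end{equation}

\begin{proposition}\label{prop:many}
For every $\epsilon>0$, there are an integer $L\ge3$ and a constant $c_1>0$ such that, for all large $n$, every $\epsilon$-reliable code satisfies
\[
G_r\triangleq w_r\sum_{y:\,N_r(y)\ge L}N_r(y)^2\le e^{-c_1n}\Zc\qquad\text{for }0\le r\le n .
\]
\end{proposition}
\begin{IEEEproof}
Let $\eta>0$ be small, and take $L=\lceil\eta^{-2}\rceil$ and $c_1=\eta^2$. Implied constants below depend only on $p$, and $n$ is large in terms of $\eta$. Suppose that $G_r>e^{-c_1n}\Zc$ for some $r$.

Draw $Y$ with probability proportional to $N_r(y)^2\one\{N_r(y)\ge L\}$. Given $Y$, draw $X$ and $X'$ independently and uniformly from the codewords within distance $r$ of $Y$. The triple is uniform on a set of size $G_r/w_r$, and both likelihoods in \eqref{eq:Phi} are at least $w_r$. Hence $\Phi(X,X',Y)\ge\ln G_r$. Since $\Pr[X=X']\le\eta^2$, inequality \eqref{eq:gibbs} gives
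\begin{equation}\label{eq:Dsmall}
\Delta(X,X',Y)=O(\eta^2n).
\end{equation}
We bound $D^*\triangleq D(P_{Y|X}\|W|P_X)$ from both sides. At most one codeword is the unique nearest one to $Y$, so $\Pr[Y\in\Ec_X]\ge1-\eta^2$. Data processing and $\epsilon$-reliability yield
\begin{equation}\label{eq:Dlow}
D^*\ge(1-\eta^2)\,n(\Ecr+\epsilon)-\ln2 .
\end{equation}

\textit{Step 1: Reduction to one coordinate.} Let $I=(I_1,\ldots,I_n)$ be a uniformly random ordering of the coordinates, independent of $(X,X',Y)$. Let $\Fc_j$ consist of $I$, $X$ and $Y_{I_1},\ldots,Y_{I_j}$. Put $C_j=X_{I_j}\oplus X'_{I_j}$ and $B_j=X_{I_j}\oplus Y_{I_j}$. Let $\nu^{(j)}$ be the conditional law of $(C_j,B_j)$ given $\Fc_{j-1}$, and let $\theta_j=\nu^{(j)}(C=1)$. The chain rule and the convexity of divergence give
\[
D^*=\sum_{j=1}^n\E f_1(\nu^{(j)}),\qquad\Delta(X,X',Y)\ge\sum_{j=1}^n\E D(\nu^{(j)}\|\nu_{\theta_j}).
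\]
By \eqref{eq:Dsmall}, one of the last $\lceil\eta n\rceil$ indices $j$ has $\E D(\nu^{(j)}\|\nu_{\theta_j})=O(\eta)$. Fix this $j$, and note that $n-j\le\eta n$.

The terms $\E f_1(\nu^{(k)})$ are at most $\ln(1/p)$. They are also non-decreasing in $k$, as in Han's inequality \cite{han}: dropping $Y_{I_1}$ from the conditioning in the $(k+1)$st term can only decrease it, and the result equals the $k$th term by the symmetry of $I$. Therefore $D^*/n\le\E f_1(\nu^{(j)})+\eta\ln(1/p)$. The function $f_1-\mu f_2$ is uniformly continuous, so \eqref{eq:single} and Pinsker's inequality imply
\begin{equation}\label{eq:Dup}
D^*/n\le\Ecr+\mu\,\E f_2(\nu^{(j)})+\varepsilon(\eta),
\end{equation}
where the function $\varepsilon(\cdot)$ depends only on $p$, and $\varepsilon(\eta)\to0$ as $\eta\to0$.

\textit{Step 2: A second competitor.} Draw $X''$ from the conditional law of $X'$ given $\Fc_j$, independently of everything else given $\Fc_j$. Then
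\[
\E f_2(\nu^{(j)})=\Pr[X_{I_j}\ne X'_{I_j}]-\Pr[X'_{I_j}\ne X''_{I_j}].
\]
The law of $(X,X',X'')$ given $I$ depends only on the set $S=\{I_1,\ldots,I_j\}$. Thus $I_j$ is uniform on $S$ given $(S,X,X',X'')$, and
\begin{equation}\label{eq:f2}
j\,\E f_2(\nu^{(j)})=\E d_S(X,X')-\E d_S(X',X'')\le\E d(X,X')-\E d(X',X'')+\eta n .
\end{equation}

\textit{Step 3: Comparison of the two distances.} We apply Proposition~\ref{prop:gibbs} to $(X',X'',Y)$. Every atom of the law of $X'$ given $(I,X,Y)$ has mass at most $1/L$. By averaging, the same holds given $\Fc_j$, so $\Pr[X'=X'']\le\eta^2$. Next,
\[
H(X''|X',Y)\ge H(X''|X',Y,X,I)=H(X'|\Fc_j)\ge H(X'|X,Y).
\]
As $H(X',Y)=H(X,Y)$, it follows that $H(X',X'',Y)\ge H(X,X',Y)$. Also $d_S(X'',Y)\le r$, so $d(X'',Y)\le r+\eta n$. These facts give $\Phi(X',X'',Y)\ge\ln G_r-O(\eta n)$, and then $\Delta(X',X'',Y)=O(\eta n)$ by \eqref{eq:gibbs}. Finally,
\[
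\E d(X'',Y)\ge\E d_S(X'',Y)=\E d_S(X',Y)\ge\E d(X,Y)-\eta n .
\]
Writing \eqref{eq:dist} for both triples and subtracting, we obtain
\[
\E d(X,X')-\E d(X',X'')\le O(\sqrt\eta\,n).
\]

Together with \eqref{eq:Dup} and \eqref{eq:f2}, this gives $D^*/n\le\Ecr+O(\sqrt\eta)+\varepsilon(\eta)$. For $\eta$ small enough in terms of $p$ and $\epsilon$, this contradicts \eqref{eq:Dlow}.
\end{IEEEproof}

\subsection{Outputs at Which Three Codewords Compete, and the Tightness of the Union Sums}\label{sec:three}

Suppose that a third codeword is present at a non-negligible share of the outputs where two codewords compete. We show that its identity then depends substantially on a small block of output bits. Many candidates must therefore lie within a slightly larger radius, which Proposition~\ref{prop:many} forbids.

\begin{proposition}\label{prop:three}
For every $\epsilon>0$, there is a constant $c_2>0$ such that, for all large $n$, every $\epsilon$-reliable code satisfies
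\[
w_r\,|\{y:N_r(y)\ge3\}|\le e^{-c_2n}\Zc\qquad\text{for }0\le r\le n .
\]
\end{proposition}
\begin{IEEEproof}
Let $L$ and $c_1$ be as in Proposition~\ref{prop:many}, and put $c_0\triangleq(\frac12-p)^2\Ecr/(2\ln(1/p))$. Choose $0<\eta<1$ with $\eta(\ln(q/p)+c_0)<c_1$, and set $c_2=c_0\eta/2$. Suppose that $\Omega\triangleq\{y:N_r(y)\ge3\}$ satisfies $w_r|\Omega|>e^{-c_2n}\Zc$.

Let $Y$ be uniform on $\Omega$. Given $Y$, let $(X_1,X_2,X_3)$ be a uniformly chosen ordered triple of distinct codewords within distance $r$ of $Y$. Then $\Phi(X_1,X_2,Y)\ge\ln(w_r|\Omega|)$, and \eqref{eq:gibbs} gives
\[
\Delta\triangleq\Delta(X_1,X_2,Y)\le c_2n+\ln2 .
\]

Let $e_i$ be the expected divergence of the law of $Y_i$ given $(X_1,X_2,X_3)$ from the $i$th marginal of $V(\cdot|X_1,X_2)$. By symmetry, $e_i$ is unchanged if $V(\cdot|X_1,X_3)$ is used instead. When $X_2$ and $X_3$ differ at $i$, these two marginals are at total variation distance $\frac12-p$. By Pinsker's inequality, the divergences of any law from the two of them then add up to at least $(\frac12-p)^2$. With \eqref{eq:dmin}, we get
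\[
\sum_{i=1}^ne_i\ge\tfrac12\big(\tfrac12-p\big)^2d_{\min}\ge c_0n .
\]
Hence some set $S$ of $k=\lceil\eta n\rceil$ coordinates has $\sum_{i\in S}e_i\ge c_0k$.

Write $V_S$ for the marginal of $V(\cdot|X_1,X_2)$ on $S$. Given $Y_{S^c}$, the codeword $X_3$ belongs to $\{x\in\code:d_{S^c}(x,Y)\le r\}$, a set with at most $N_{r+k}(Y)$ elements. Therefore
\begin{align*}
\E\ln N_{r+k}(Y)&\ge I(X_3;Y_S|X_1,X_2,Y_{S^c})\\
&=\E D(P_{Y_S|X_1X_2X_3Y_{S^c}}\|V_S)-\E D(P_{Y_S|X_1X_2Y_{S^c}}\|V_S)\\
&\ge\sum_{i\in S}e_i-\Delta\ \ge\ c_2n-\ln2 .
\end{align*}
In the last line, the first divergence is bounded using convexity and the product form of $V_S$, and the second using the chain rule.

Since $\ln N_{r+k}(Y)\le n\ln2$, we conclude that $\Pr[N_{r+k}(Y)\ge L]\ge c_2$ for large $n$. With $r'=\min\{r+k,n\}$, it follows that
\[
G_{r'}\ge c_2\,w_{r'}|\Omega|>c_2\,(p/q)^ke^{-c_2n}\Zc .
\]
By the choice of $\eta$, this exceeds $e^{-c_1n}\Zc$ for large $n$, contradicting Proposition~\ref{prop:many}.
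\end{IEEEproof}

\begin{proposition}\label{prop:union}
For every $\epsilon>0$, there is a constant $c>0$ such that, for all large $n$, every $\epsilon$-reliable code of size $M$ satisfies
\begin{equation}\label{eq:Gamma}
\Gamma(\code)\triangleq\sum_{r=0}^nw_r\sum_{y:\,N_r(y)\ge3}N_r(y)^2\le e^{-cn}\,U_b(\code),
\end{equation}
and consequently
\begin{equation}\label{eq:union}
Ma_n(\code)\ge(1-e^{-cn})\,U_a(\code),\qquad Mb_n(\code)\ge(1-e^{-cn})\,U_b(\code).
\end{equation}
\end{proposition}
\begin{IEEEproof}
Propositions~\ref{prop:many} and \ref{prop:three} give $\Gamma\le(n+1)(e^{-c_1n}+L^2e^{-c_2n})\Zc$, and \eqref{eq:pair} gives $\Zc=O(\sqrt n)\,U_b$. This proves \eqref{eq:Gamma}.

For each $y$, let $d_1\le d_2\le\cdots\le d_M$ be its distances to the codewords. Since $2\alpha_{d(x,x')}=\sum_y\min\{W(y|x),W(y|x')\}$, we have
\begin{align*}
Ma_n&=\sum_y\sum_{k\ge2}w_{d_k},&U_a&=\sum_y\sum_{k\ge2}(k-1)\,w_{d_k},\\
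Mb_n&=\sum_y\sum_{k\ge2}\one\{d_1<d_k\}\,w_{d_k},&U_b&=\sum_y\sum_{k\ge2}|\{l:d_l<d_k\}|\,w_{d_k}.
\end{align*}
Both $U_a-Ma_n$ and $U_b-Mb_n$ are thus at most $\sum_y\sum_{k\ge3}(k-2)w_{d_k}$. This is at most $\Gamma$, because $k\le N_{d_k}(y)$. As $U_b\le U_a$, \eqref{eq:union} follows.
\end{IEEEproof}

\subsection{A Lower Bound on the Distance Enumerator of an Arbitrary Code}\label{sec:lp}

The next proposition makes no assumption on the code other than its size.

\begin{proposition}\label{prop:lp}
For every $R>R_1$, there are $u_0\in(0,z)$ and $c>0$ such that, for all large $n$, all $u\in[u_0,z]$ and every code of size $M\ge e^{nR}$,
\begin{align}
\sum_{x\ne x'}u^{d(x,x')}&\ge(1-e^{-cn})\,M^2\Big(\frac{1+u}2\Big)^n,\label{eq:all}\\
\sum_{x\ne x':\ d(x,x')\text{ even}}u^{d(x,x')}&\ge\frac{1-e^{-cn}}2\,M^2\Big(\frac{1+u}2\Big)^n.\label{eq:even}
\end{align}
\end{proposition}

Both inequalities would follow from positive semidefiniteness if the terms $x=x'$ were included. Below the cutoff rate, however, those terms alone exceed the right sides. We therefore replace $u^{d(x,x')}$ by a smaller kernel with almost the same mean and a much smaller diagonal.

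\begin{definition}\label{def:adm}
A real symmetric kernel $F(x,x')$ on $\{0,1\}^n$ is \emph{admissible} for $u$ if it depends only on $x\oplus x'$, is positive semidefinite, and satisfies $F(x,x')\le u^{d(x,x')}$ everywhere. We write $F_0\triangleq F(x,x)$ and $\bar F\triangleq4^{-n}\sum_{x,x'}F(x,x')$, where this sum runs over the whole space.
\end{definition}

Two such kernels are used. The first is a probabilistic form of the Hermite interpolation method for energy minimization \cite{cohnkumar,cohnzhao,boyvalenkov}; see \cite{ashikhmin} for linear programming bounds of this type on the exponent of the undetected error probability. The second adapts Sidel'nikov's idea \cite{sidelnikov} of combining the Elias argument with powers of inner products.

\begin{IEEEproof}[Proof of Proposition~\ref{prop:lp}]
An admissible $F$ has non-negative Fourier coefficients, and the coefficient of the trivial character is $\bar F$. Hence $\sum_{x,x'\in\code}F(x,x')\ge M^2\bar F$. Positive semidefiniteness also gives $\sum_{x,x'\in\code}(-1)^{d(x,x')}F(x,x')\ge0$. The left sides of \eqref{eq:all} and \eqref{eq:even} are therefore at least $M^2\bar F-MF_0$ and $\frac12M^2\bar F-MF_0$, respectively. It suffices to find admissible kernels such that, uniformly in $u\in[u_0,z]$,
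\begin{equation}\label{eq:goal}
\bar F\ge(1-e^{-cn})\Big(\frac{1+u}2\Big)^n\qquad\text{and}\qquad F_0\le e^{n(R-c)}\Big(\frac{1+u}2\Big)^n .
\end{equation}

\textit{Case 1: $R>\RM$.} For $0<u<1$, let
\[
\Lambda(u)\triangleq\frac12\ln\frac1u,\qquad\tau(u)\triangleq\frac12-\frac{\sqrt u}{1+u}=\frac{\sinh^2(\Lambda(u)/2)}{\cosh\Lambda(u)} .
\]
Both functions are decreasing, and $\RM=h(\tau(z))$. Choose $z'<u_0<z$ so close to $z$ that $\tau'\triangleq\tau(z')$ and $\Lambda'\triangleq\Lambda(z')$ satisfy
\begin{equation}\label{eq:choice}
h(\tau')+\Lambda'-\Lambda(z)<R .
\end{equation}
Write $\Lambda=\Lambda(u)$ and $\ell=\lceil\tau'n\rceil$.

Let $(S_t)_{t\ge0}$ be the random subset of coordinates that starts empty, with each coordinate entering or leaving independently at rate one. A coordinate belongs to $S_t$ with probability $\pi_t=e^{-t}\sinh t$. Fix $x,x'$ at distance $d$, and put $\chi(S)=\prod_{i\in S}(-1)^{x_i\oplus x'_i}$. Then $\E\chi(S_t)=e^{-2td}$, and in particular $\E\chi(S_\Lambda)=u^d$.

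Let $\sigma_1$ be the first time at which $|S_t|=\ell$. Let $\sigma_2$ be the additional time until $|S_t\,\triangle\,S_{\sigma_1}|=\ell$. Define
\[
F(x,x')\triangleq\E\big[\chi(S_\Lambda)\,\one\{\sigma_1+\sigma_2>\Lambda\}\big].
\]
This is a non-negative combination of characters, so it is positive semidefinite. By the strong Markov property and permutation symmetry, $S_{\sigma_1}$ and $S_{\sigma_1+\sigma_2}\,\triangle\,S_{\sigma_1}$ are independent uniform $\ell$-sets. They are independent of the times $\sigma_1,\sigma_2$, which are themselves independent and identically distributed. Consequently
\[
u^d-F(x,x')=\big(\E\chi(S_{\sigma_1})\big)^2\;\E\big[e^{-2d(\Lambda-\sigma_1-\sigma_2)}\one\{\sigma_1+\sigma_2\le\Lambda\}\big]\ge0,
\]
and $F$ is admissible.

For the mean, we have
\[
\bar F\ge\Pr[S_\Lambda=\emptyset,\ \sigma_1>\Lambda]=\Big(\frac{1+u}2\Big)^n\Pr[\sigma_1>\Lambda\mid S_\Lambda=\emptyset].
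\]
Given $S_\Lambda=\emptyset$, the coordinates remain independent, and each belongs to $S_t$ with probability $\sinh t\,\sinh(\Lambda-t)/\cosh\Lambda\le\tau(u_0)<\tau'$. Divide $[0,\Lambda]$ into a fixed number of intervals, so short that a coordinate is present at some time in a given interval with conditional probability at most $(\tau(u_0)+\tau')/2$. Hoeffding's inequality for each interval yields the first part of \eqref{eq:goal}.

For the diagonal, put $\xi=\tanh(\Lambda'/2)$, so that $\tau'=\xi^2/(1+\xi^2)$ and $\pi_{\Lambda'/2}=\xi/(1+\xi)>\tau'$. Also put $v=1-2\sqrt{\tau'(1-\tau')}$ and $D'=D(\tau'\|\pi_{\Lambda'/2})$. Direct substitution gives
\begin{equation}\label{eq:Dprime}
e^{-D'}=\xi^{-\tau'}\,\frac{1+\xi^2}{1+\xi},\qquad e^{-2D'}=e^{h(\tau')}\,\frac{1+z'}2 .
\end{equation}
We claim that
\begin{equation}\label{eq:tail}
\Pr[\sigma_1>t]\le\exp\big\{-n\big[D'+v(t-\Lambda'/2)\big]\big\}\qquad\text{for all real }t .
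\end{equation}
Note that $\sigma_1>t\ge0$ implies $|S_t|\le\tau'n$.

For $0\le t\le\Lambda'/2$, the Chernoff bound gives the exponent $D(\tau'\|\max\{\pi_t,\tau'\})$. Its derivative in $t$ is either $0$ or $1-\tau'\coth t-(1-\tau')\tanh t$, and is therefore at most $v$. This proves \eqref{eq:tail} in this range, and the case $t<0$ follows from the case $t=0$.

For $t\ge\Lambda'/2$, observe that at a set of size $j\le\tau'n$, the generator of $(S_t)$ multiplies the function $\xi^{|S|}$ by $(n-j)\xi+j/\xi-n\le-nv$. Thus $e^{nvt}\xi^{|S_t|}\one\{\sigma_1>t\}$ is a supermartingale, and
\[
\Pr[\sigma_1>t]\le\xi^{-\tau'n}e^{-nv(t-\Lambda'/2)}\,\E\xi^{|S_{\Lambda'/2}|}.
\]
By the first identity in \eqref{eq:Dprime}, this is \eqref{eq:tail}.

Splitting the range of $\sigma_1$ into intervals of length $1/n$, we now obtain
\[
F_0=\Pr[\sigma_1+\sigma_2>\Lambda]\le\sum_{k=0}^{\lfloor n\Lambda\rfloor}\Pr\Big[\sigma_1>\frac kn\Big]\Pr\Big[\sigma_2>\Lambda-\frac{k+1}n\Big]\le O(n)\,e^{-n[2D'-v(\Lambda'-\Lambda)]}.
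\]
Since $v\le1$, $z'<u$ and $\Lambda\ge\Lambda(z)$, the second part of \eqref{eq:goal} follows from \eqref{eq:choice} and \eqref{eq:Dprime}.

\textit{Case 2: $R>\RS(s)$ for some $p<s<1/2$.} Let $W_s$ be the BSC with crossover probability $s$. Put $\lambda=\frac12\ln(z_s/u)>0$, $\lambda_0=\frac12\ln(z_s/z)$ and $m=1-2r_s$. Write $\hat x$ for the vector with entries $(-1)^{x_i}$, and define
\[
\zeta_{x,y}\triangleq\hat x-m\hat y,\qquad\phi_{x,y}\triangleq\sqrt{W_s(y|x)}\;e^{-\lambda\|\zeta_{x,y}\|^2/2}.
\]
Because $\|\zeta_{x,y}-\zeta_{x',y}\|^2=4d(x,x')$, we have
\begin{equation}\label{eq:expand}
u^{d(x,x')}=\sum_y\phi_{x,y}\,\phi_{x',y}\,\exp\big(\lambda\langle\zeta_{x,y},\zeta_{x',y}\rangle\big).
\end{equation}

Fix a small $\eta>0$. Let $\psi_{x,y}\triangleq\phi_{x,y}\one\{|d(x,y)-r_sn|\le\eta n\}$. Let $k$ be the least odd integer that is at least $n(2\lambda_0(\kappa_s-\omega)+\eta)$, and define
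\[
F(x,x')\triangleq\sum_y\psi_{x,y}\,\psi_{x',y}\sum_{j=0}^k\frac{\lambda^j}{j!}\langle\zeta_{x,y},\zeta_{x',y}\rangle^j .
\]
This kernel depends only on $x\oplus x'$ and is a sum of Gram kernels. A Taylor polynomial of odd degree lies below the exponential on the whole real line, so \eqref{eq:expand} shows that $F$ is admissible.

Let $\Pi$ be the law of $(X,X',Y)$, on the whole space, that is proportional to the summand in \eqref{eq:expand}. Its coordinates are independent and identically distributed. Each has $X_i\ne X_i'$ with probability $u/(1+u)$, and $Y$ is generated by the channel \eqref{eq:V} with $s$ in place of $p$. Put $T=\lambda\langle\zeta_{X,Y},\zeta_{X',Y}\rangle$. At $u=z$, we have
\[
\E_\Pi\,d(X,Y)=r_sn,\qquad\E_\Pi T=n\lambda_0(1-2\omega-m^2)=2n\lambda_0(\kappa_s-\omega).
\]
Choose $u_0\ge z-\eta$ so close to $z$ that both means change by at most $\eta n/2$ for $u\in[u_0,z]$.

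Now $\bar F=\sum_{j\le k}\mu_j$, where
\[
\mu_j\triangleq4^{-n}\frac{\lambda^j}{j!}\sum_y\Big\|\sum_x\psi_{x,y}\,\zeta_{x,y}^{\otimes j}\Big\|^2\ge0 .
\]
The full sum $\sum_{j\ge0}\mu_j$ equals $(\frac{1+u}2)^n$ times the $\Pi$-probability that $d(X,Y)$ and $d(X',Y)$ are both within $\eta n$ of $r_sn$. This probability is at least $1-e^{-cn}$. For $0<t<1$, the tail satisfies
\[
\sum_{j>k}\mu_j\le(1+t)^{-k}\sum_{j\ge0}(1+t)^j\mu_j\le\Big(\frac{1+u}2\Big)^n(1+t)^{-k}\,\E_\Pi e^{tT}\le\Big(\frac{1+u}2\Big)^ne^{-t\eta n/2+O(t^2n)},
\]
since $T$ is a sum of $n$ bounded independent terms and $\E_\Pi T\le k-\eta n/2$. A small fixed $t$ gives the first part of \eqref{eq:goal}.

On the diagonal,
\[
F_0=\sum_{y:\,|d(x,y)-r_sn|\le\eta n}W_s(y|x)\,\Pr\big[\text{Poisson}(\lambda\|\zeta_{x,y}\|^2)\le k\big],
\]
and $\|\zeta_{x,y}\|^2\ge n(2\kappa_s-4\eta)$ in this range. We use the binomial Chernoff bound, noting that $r_s>s$, and the Poisson bound $\Pr[\text{Poisson}(\theta)\le k]\le e^{k-\theta}(\theta/k)^k$ for $k\le\theta$. They give, for large $n$,
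\[
-\frac1n\ln F_0\ge D(r_s\|s)+2\lambda_0\Big[\omega-(\kappa_s-\omega)\ln\frac{\kappa_s}{\kappa_s-\omega}\Big]-O(\eta)=R_0-\RS(s)-O(\eta),
\]
with implied constants depending on $p$ and $s$. Since $\frac{1+u}2\ge e^{-R_0-O(\eta)}$, the second part of \eqref{eq:goal} holds once $\eta$ is small.
\end{IEEEproof}

\subsection{Evaluation of the Two Minima}\label{sec:finish}

\textit{Upper bounds.} Let $\code$ be a uniformly random $M$-subset of $\{0,1\}^n$. Then
\[
\E a_n(\code)\le\frac{\E U_a(\code)}M=\frac{M-1}{2^n-1}\sum_{d\ge1}\binom nd\alpha_d\le\bar a_n(M).
\]
Choosing $\code$ among the $2^{n-1}$ words of even weight gives $\E b_n(\code)\le\bar b_n(M)$ in the same way. If $M$ is a power of two, a uniformly random subspace of size $M$ of either space has the same expected union sums. This proves the upper bounds and the assertion about linear codes.

\textit{Integral formulas.} In what follows, $u=z\cos\varphi$. If $J$ is a sum of $d$ independent fair signs, then $2\alpha_d=z^d\,\E(p/q)^{|J|/2}$ and $2(\alpha_d-\beta_d)=z^d\Pr[J=0]$. The Poisson kernel gives
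\[
(p/q)^{|j|/2}=\frac{q-p}\pi\int_0^\pi\frac{\cos j\varphi}{1-u}\,d\varphi\qquad\text{for every integer }j.
\]
Since $\E\cos J\varphi=\cos^d\varphi$, it follows that
\begin{equation}\label{eq:alpha}
\alpha_d=\frac{q-p}{2\pi}\int_0^\pi\frac{u^d}{1-u}\,d\varphi=\frac{q-p}\pi\int_0^{\pi/2}u^d\;\frac{u+(1-u)\one\{d\text{ even}\}}{1-u^2}\,d\varphi .
\end{equation}
Let $g(u)\triangleq\frac{q-p}{1-u^2}-1$. For even $d$, we have $\Pr[J=0]=\frac2\pi\int_0^{\pi/2}\cos^d\varphi\,d\varphi$. For odd $d$, we use $\beta_d=\alpha_d$ and $\frac{(q-p)u}{1-u^2}\ge g(u)$. Together these give
\begin{equation}\label{eq:beta}
\beta_d\ge\frac1\pi\int_0^{\pi/2}u^dg(u)\,d\varphi,\qquad\text{with equality for even }d .
\end{equation}
Note that $g\ge-1$ and $g(z)=2p/(q-p)>0$.

Fix $R\in(R_1,R')$, and take $u_0$ from Proposition~\ref{prop:lp}. Choose $0<\varphi_0<\pi/2$ such that $u\ge u_0$ and $g(u)>0$ for $0\le\varphi\le\varphi_0$. Substituting \eqref{eq:alpha} and \eqref{eq:beta} into \eqref{eq:bars}, and discarding exponentially smaller terms, we get
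\begin{align}
\bar a_n(M)&=(1+O(e^{-cn}))\,\frac{M(q-p)}{2\pi}\int_0^{\varphi_0}\Big(\frac{1+u}2\Big)^n\frac{d\varphi}{1-u},\label{eq:abar}\\
\bar b_n(M)&=(1+O(e^{-cn}))\,\frac M\pi\int_0^{\varphi_0}\Big(\frac{1+u}2\Big)^ng(u)\,d\varphi .\label{eq:bbar}
\end{align}

\textit{Removing a few codewords.} Let $\code$ be any code of size $M$ with $b_n(\code)\le2\bar a_n(M)$. The minimizers of $a_n$ and of $b_n$ both have this property, because $b_n\le a_n$ and $\bar b_n\le2\bar a_n$. Put $\epsilon=(\Rcr-R'')/3$. As $\alpha_d\le z^d$,
\[
\bar a_n(M)\le Me^{-nR_0}\le e^{-n(\Ecr+3\epsilon)}.
\]
At each output, the total likelihood of the codewords that are not uniquely nearest is at most twice the corresponding summand in \eqref{eq:a}. Combining this with \eqref{eq:ccah} gives, for large $n$,
\[
\frac1M\sum_{x\in\code}W(\Ec_x|x)\le2a_n(\code)\le2\Big(1+\frac qp\,n\Big)b_n(\code)\le e^{-n(\Ecr+2\epsilon)}.
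\]
Remove every codeword with $W(\Ec_x|x)>e^{-n(\Ecr+\epsilon)}$. The remaining code $\code'$ is $\epsilon$-reliable, and Markov's inequality shows that its size is $M'\ge(1-e^{-\epsilon n})M\ge e^{nR}$. By \eqref{eq:a} and \eqref{eq:b}, removing codewords cannot increase $Ma_n$ or $Mb_n$. Proposition~\ref{prop:union} therefore gives
\begin{equation}\label{eq:chain}
\begin{aligned}
Ma_n(\code)&\ge M'a_n(\code')\ge(1-e^{-cn})\,U_a(\code'),\\
Mb_n(\code)&\ge M'b_n(\code')\ge(1-e^{-cn})\,U_b(\code').
\end{aligned}
\end{equation}

\textit{Lower bounds.} Restrict the last integral in \eqref{eq:alpha} to $[0,\varphi_0]$, sum over the pairs of $\code'$, and apply both \eqref{eq:all} and \eqref{eq:even}. The result is
\[
U_a(\code')\ge(1-e^{-cn})\,M'^2\,\frac{q-p}\pi\int_0^{\varphi_0}\Big(\frac{1+u}2\Big)^n\frac{u+(1-u)/2}{1-u^2}\,d\varphi .
\]
The last fraction equals $1/(2(1-u))$. With \eqref{eq:abar} and \eqref{eq:chain}, this proves \eqref{eq:main-a}.

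For the second minimum, \eqref{eq:beta} gives
\[
\beta_d+\frac12(z\cos\varphi_0)^d\ge\frac1\pi\int_0^{\varphi_0}u^dg(u)\,d\varphi .
\]
For every distance $d$ occurring in $\code'$, the second term on the left is at most $e^{-cn}\beta_d$, by \eqref{eq:pair} and \eqref{eq:dmin}. Summing over the pairs of $\code'$ and applying \eqref{eq:all}, we find
\[
U_b(\code')\ge(1-e^{-cn})\,\frac{M'^2}\pi\int_0^{\varphi_0}\Big(\frac{1+u}2\Big)^ng(u)\,d\varphi .
\]
With \eqref{eq:bbar} and \eqref{eq:chain}, this proves \eqref{eq:main-b} and completes the proof of Theorem~\ref{theorem}.\hfill$\blacksquare$

\subsection{The Share of Ties in the Error Probability of Optimal Codes}\label{sec:cor}

We now prove Corollary~\ref{corollary}. Laplace's method gives
\begin{equation}\label{eq:laplace}
\int_0^{\varphi_0}\Big(\frac{1+u}2\Big)^nd\varphi\sim\Big(\frac{1+z}2\Big)^n\sqrt{\frac\pi{2\omega n}},\qquad\int_0^{\varphi_0}u^d\,d\varphi\sim z^d\sqrt{\frac\pi{2d}},
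\end{equation}
and both integrals concentrate at $\varphi=0$. Put
\[
\Sigma\triangleq\frac{M^2}{(q-p)\sqrt{2\pi\omega n}}\Big(\frac{1+z}2\Big)^n .
\]
Then \eqref{eq:abar} and \eqref{eq:bbar} give $M\bar a_n\sim\frac{1+z}2\Sigma$ and $M\bar b_n\sim2p\Sigma$. Since $1+z=(\sqrt p+\sqrt q)^2$, Theorem~\ref{theorem} implies \eqref{eq:key}.

Next, suppose that $a_n(\code)\sim a_n^*(M)$, and form $\code'$ as in Section~\ref{sec:finish}. The lower bound proved there applies to $M'a_n(\code')$, so
\begin{equation}\label{eq:same}
Ma_n(\code)\sim M'a_n(\code')\sim U_a(\code')\sim\frac{1+z}2\,\Sigma .
\end{equation}
Let $\Sigma_{\rm e}$ and $\Sigma_{\rm o}$ be the sums of $\gamma_{d(x,x')}$ over the ordered pairs of distinct words of $\code'$ at even and at odd distance, respectively. Integrating \eqref{eq:all} and \eqref{eq:even} over $[0,\varphi_0]$, and using \eqref{eq:dmin} and \eqref{eq:laplace}, we obtain
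\[
\Sigma_{\rm e}+\Sigma_{\rm o}\ge(1-o(1))\,\Sigma,\qquad\Sigma_{\rm e}\ge\big(\tfrac12-o(1)\big)\Sigma .
\]
By \eqref{eq:pair}, $U_a(\code')\sim z(\Sigma_{\rm e}+\Sigma_{\rm o})+(1-z)\Sigma_{\rm e}$. Hence \eqref{eq:same} forces asymptotic equality in both bounds, that is, $\Sigma_{\rm e}\sim\Sigma_{\rm o}\sim\Sigma/2$. Proposition~\ref{prop:union} and \eqref{eq:pair} then give
\begin{equation}\label{eq:bprime}
M'b_n(\code')\sim U_b(\code')\sim2p\,\Sigma_{\rm e}+z\,\Sigma_{\rm o}\sim\frac{2p+z}2\,\Sigma .
\end{equation}

It remains to restore the removed codewords. Fix $y$. Let $A$ and $B$ be the increases in the contributions of $y$ to $Ma_n$ and $Mb_n$ on passing from $\code'$ to $\code$. Let $w$ be the largest likelihood of a word of $\code'$, and let $N$ be the number of words of $\code'$ that attain it. If the largest likelihood in $\code$ is also $w$, then $B\le A$. Otherwise, $A\ge w$ and $B\le A+(N-1)w$. In both cases, $B\le2A+\max\{N-2,0\}\,w$. Summing over $y$ gives
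\[
0\le Mb_n(\code)-M'b_n(\code')\le2\big(Ma_n(\code)-M'a_n(\code')\big)+\Gamma(\code')=o(\Sigma),
\]
by \eqref{eq:Gamma} and \eqref{eq:same}. Together with \eqref{eq:same} and \eqref{eq:bprime}, this shows that $a_n(\code)/b_n(\code)\to(1+z)/(2p+z)=(1+\sqrt{q/p})/2$.\hfill$\blacksquare$

\section{Conclusion}\label{sec:conclusion}

For every BSC with $0<p<1/2$, and for rates in the non-empty interval $(R_1,\Rcr)$, we determined the least ML error probability and the least value of the generalized Poor-Verd\'u bound up to exponentially small relative errors. On this interval, the factor that \eqref{eq:ccah} allows to grow linearly converges to $(1+\sqrt{q/p})/2$ for all asymptotically optimal codes. As $p\to1/2$, we have $\RM/\Rcr\to0$, so the interval covers almost all rates below the critical rate.

Our theorem does not cover the other rates. The lower endpoint enters only through Proposition~\ref{prop:lp}, and any admissible kernel satisfying \eqref{eq:goal} at a smaller rate would extend the result. The second bound of \cite{mrrw} and the recent rate bounds of \cite{alrabiah} are natural places to look for one. Above the critical rate, the union bound has the wrong exponent, and the exact constant for the BSC remains open.

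\appendices
\section{The Proof of \eqref{eq:single}}\label{app:single}

Let $t=\nu_\theta(B=1)=p+\frac12(q-p)\theta$, which ranges over $[p,1/2]$. Since $\nu_\theta(1,0)=\nu_\theta(1,1)=\theta/2$,
\[
f_2(\nu_\theta)=\frac{\theta^2}{2t(1-t)}-\theta=\frac{2\,Q(t)}{(q-p)^2},\qquad\text{where}\qquad Q(t)\triangleq\frac{p^2}t+\frac{q^2}{1-t}-1-(q-p)(t-p).
\]
At $\theta=\omega$, we have $t=\rho$ and $2t(1-t)=\omega$, so $Q(\rho)=0$. It is therefore enough to find $\mu'>0$ such that $D(t\|p)-\mu'Q(t)$ attains its maximum over $[p,1/2]$ at $t=\rho$.

The derivative of $D(t\|p)$ is $\ell=\ln\frac{tq}{(1-t)p}$, which is positive and increasing for $t>p$. We have $q/(1-t)=q+pe^{\ell}$ and $p/t=p+qe^{-\ell}$. Using $q^2-p^2=q-p$, we obtain
\[
Q'(t)=4pq\sinh\ell+p^2e^{2\ell}-q^2e^{-2\ell},
\]
and hence
\[
\frac{Q'(t)}\ell=4pq\,\frac{\sinh\ell}\ell+2p^2\,\frac{\sinh2\ell}\ell-(q-p)\,\frac{e^{-2\ell}}\ell .
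\]
Each of the three terms, taken with its sign, is increasing in $\ell>0$. At $t=\rho$, we have $e^{2\ell}=q/p$, so $Q'(\rho)=4pq\sinh\ell>0$. Let $\mu'$ be the value of $\ell/Q'(t)$ at $t=\rho$. Then $\ell-\mu'Q'(t)$ is positive for $p<t<\rho$ and negative for $\rho<t\le1/2$, as required.

\section{The Proof That $R_1<\Rcr$}\label{app:R1}

Let $s=p+\delta$ with $\delta\downarrow0$. Then $r_s=\rho+(1-\omega)\delta$ and $\kappa_s\downarrow\omega$, so the bracket in \eqref{eq:RS} tends to $\omega$. Moreover,
\[
\ln\frac{z_s}z=\frac{q-p}{2pq}\,\delta+o(\delta),\qquad D(r_s\|s)=\Ecr+\Big[\frac{1-\omega}2\ln\frac qp-\frac{\rho-p}{pq}\Big]\delta+o(\delta).
\]
Since $\rho-p=\omega(q-p)/2$ and $R_0-\Ecr=\Rcr$, it follows that
\[
\RS(p+\delta)=\Rcr-\frac{1-\omega}2\Big(\ln\frac qp\Big)\delta+o(\delta),
\]
which is smaller than $\Rcr$ for all small $\delta>0$.

\end{document}
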